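# SIMULATING NONDEGENERATE SOLUTIONS OF RECURSIVE DISTRIBUTIONAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a growth condition and a coupling condition, we show that every nondegenerate solution of an equation $X\stackrel{\mathcal L}{=}g(X_1,\dots,X_k,U)$ has an exact generator whose running time, in real arithmetic, has an exponential tail. This applies to the Quicksort limit law, to a class of contractive affine equations with bounded smooth coefficients, and to the nonlinear equations for the worst case of Quickselect and for the Anderson model on a tree (uniform disorder, nonreal energy). The generator uses a finite table of rationals, which we prove to exist but do not compute. Under the same two conditions, a degenerate solution has no generator of finite expected time that stays exact under small unknown perturbations of the equation.

## 1. Introduction

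In the terminology of Aldous and Bandyopadhyay (2005), a recursive distributional equation is an identity

$$X\stackrel{\mathcal L}{=}g(X_1,\dots,X_k,U),\tag{1}$$

in which $X_1,\dots,X_k$ are independent copies of $X$, and $U$ is an independent vector of uniform $[0,1]$ random variables. Such equations describe limit laws for divide-and-conquer algorithms, random trees, branching processes and mean-field models of disordered systems. Often the equation is the only usable description of the law.

With $k=1$ and $g(x,u)=u(1+x)$, the solution is the Dickman distribution. The best known case with $k=2$ is the Quicksort law (Rösler, 1991), the solution with mean zero and finite variance of

$$X\stackrel{\mathcal L}{=}UX_1+(1-U)X_2+1+2U\ln U+2(1-U)\ln(1-U).\tag{2}$$

Our concern is which laws defined by (1) can be generated exactly in finite expected time. Approximate samples are usually obtained by population dynamics; see Mézard and Parisi (2001) and Olvera-Cravioto (2019).

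For $k=1$, the solution is the stationary law of a Markov chain. After the rejection method of Devroye (2001a), perpetuities were sampled by dominated coupling from the past in Devroye and Fawzi (2010), Fill and Huber (2010), Blanchet and Sigman (2011) and Cloud and Huber (2017). Kendall (2004) showed that this is possible in principle for all geometrically ergodic chains.

For $k\ge2$, the past is an exponentially growing tree. Coupling from the past on this tree, as formulated by Aldous and Bandyopadhyay (2005, Lemma 14), can terminate only if (1) has a unique solution. This already excludes (2), whose solutions can be translated. Devroye, Fill and Neininger (2000) gave a rejection algorithm for the Quicksort law that halts almost surely, and Devroye and Neininger (2002) treated a class of affine equations in a similar way. We know of no earlier proof that finite expected time is attainable even for (2).

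We start from a feature of the coupler of Devroye and Fawzi (2010): it writes the next state as a cell index plus a fresh uniform variable. With enough cells, all but a small part of the law of $X$ is a finite mixture of known laws with unknown weights. When (1) is expanded around an approximation of this mixture and the linear part is inverted, what remains is a subcritical branching recursion. This gives the following results, all under the growth condition (3) below.

* If the coupling condition (C) holds and the linearized equation has no nonzero solution preserving the known moments, there is an exact generator with exponentially decaying time (Theorem 1). Neither uniqueness nor stability of the solution is needed.
* If (C) holds and the linearized equation has a nonzero solution of mass zero, then every generator that tolerates small unknown contaminations has $\mathbb E\sqrt N=\infty$, where $N$ counts its calls to the equation (Theorem 2).
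* The hypotheses of Theorem 1 hold for every linearly stable solution for which $g$ is almost surely a submersion in $u$ (Theorem 3). They also hold for contractive affine equations with bounded, smooth, invertible coefficients and a rank condition (Theorem 4), including (2).

These results are about what is possible. We make no claim of practical efficiency.

## 2. The procedure

**Preliminaries.** Let $S\subset\mathbb R^d$ be closed, and let $V:S\to[1,\infty)$ be continuous. For $x\in S^j$, put $V(x)=\prod_iV(x_i)$. A *kernel of order $j$* is a signed kernel $H$ from $S^j$ to $S$ with

$$\|H\|=\sup_x\frac1{V(x)}\int V(y)\,|H|(x,dy)<\infty .$$

Kernels of order zero are signed measures. They form a Banach space $\mathcal M$, and those of total mass zero form the subspace $\mathcal M_0$. Kernels of order one act on $\mathcal M$ from the right. We write $h(f)=\int f\,dh$. Functions and numbers are regarded as kernels into a one-point space on which $V=1$.

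For $a\in\mathcal M$, let $H(a)$ be the result of integrating every argument of $H$ against $a$. If $H$ has order $k$, then

$$H(a+h)=H(a)+h\,DH(a)+\sum_{j=2}^kD_jH(a)(h).$$

Here $D_jH(a)$ is the sum of the $\binom kj$ kernels of order $j$ obtained by integrating $k-j$ arguments against $a$, and $D=D_1$.

Let $K(x,\cdot)$ be the law of $g(x,U)$. Throughout, we assume the growth condition

$$V(y)\le c_0V(x)\quad\text{for all }x\in S^k\text{ and }K(x,\cdot)\text{-almost all }y,\tag{3}$$

and we fix a probability measure $\mu$ with $\mu=K(\mu)$ and $\|\mu\|<\infty$. The linearization at $\mu$ is $L=DK(\mu)$. It preserves $\mathcal M_0$, and $\mu L=k\mu$.

A solution may be singled out by side conditions, such as the mean in (2). Let $\psi=(\psi_l)$ be a finite vector of functions, each bounded in absolute value by a multiple of $V$, for which $\mu(\psi)$ is known. The constant function $1$ is always included. We call $\mu$ *nondegenerate* if

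$$h\in\mathcal M,\quad hL=h,\quad h(\psi)=0\quad\Longrightarrow\quad h=0 .$$

A *coupler* is a decomposition

$$K(x,\cdot)=\sum_{j=1}^Jq_j(x)\nu_j+R(x,\cdot),\qquad q_j\ge0,\quad R\ge0,$$

together with a procedure that, on input $x$, returns the label $j$ with probability $q_j(x)$ and a point of $A$ with probability $R(x,A)$. Each $\nu_j$ is a probability measure that we can sample and on whose support $V$ is bounded. The multigamma coupler of Murdoch and Green (1998) is the basic example. Our coupling condition is as follows.

> **(C)** There are an integer $m\ge1$ and a number $\theta<1$ such that, for every $\eta>0$, some coupler has $\|R(\mu)\|<\eta$ and $\|DR(\mu)^m\|\le\theta$.

Replacing $m$ by a multiple, we assume that $\theta<1/16$.

The following operations take unit time: real arithmetic, a comparison, drawing a uniform variate, evaluating $V$ or $\psi$, calling a coupler, and drawing from $\nu_j$. A program is finite, and all its constants other than $\mu(\psi)$ are rational. Section 3 builds couplers from $g$ and its derivatives.

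**Bounded estimators.** An *estimator of $H$ with bound $c$* is an almost surely halting procedure that, on input $x$, returns a pair $(W,Y)$ with

$$\mathbb E\{Wf(Y)\}=\int f(y)H(x,dy)\quad\text{whenever }|f|\le V,\qquad |W|V(Y)\le cV(x).$$

It is *positive* if $W\ge0$. Bounds are taken rational, and different calls use independent randomness. A coupler gives positive estimators of $K$ and $R$ with bound $c_0$, and of $q_j$ with bound $1$.

We use two rules without further comment. To estimate a sum of kernels with bounds $c_i$, choose term $i$ with probability proportional to $c_i$ and divide its weight by that probability. The bounds add. To estimate a composition or a product, feed the output points of the inner estimators to the outer one and multiply all weights. The bounds multiply. Both rules preserve positivity.

The first lemma brings a bound down to the true size of the object being estimated. It is a form of the linear Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005). We give a short proof based on the path-counting estimator of Girshick, Mosteller and Savage (1946).

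**Lemma 1.** *Let $\eta>0$ be rational.*

*(i) If $H$ has a positive estimator and $\|H\|\le\eta$, then it has a positive estimator with bound $8\eta$.*

*(ii) If a number $t$ has an estimator and $|t|\le\eta$, then it has an estimator with bound $32\eta$.*

*(iii) If a number $t>0$ has an estimator, then it has a positive estimator.*

*Proof.* Fix integers $v\ge1$ and $b\ge2$, and flip a coin with heads probability $p<1/(v+1)$. A walk starts at $0$, moves by $+v$ on heads and by $-1$ on tails, and stops on reaching $-b$. If it stops after $n$ flips with $i$ heads, then $n-b=(v+1)i$.

By the hitting time theorem (van der Hofstad and Keane, 2008), there are $\frac bn\binom ni$ such sequences, of which $\frac{b+v}{n-1}\binom{n-1}{i-1}$ begin with heads. They are equally likely, so the conditional probability, given $n$, that the first flip was heads is

$$\hat p=\frac{(b+v)i}{b(n-1)}.$$

Hence $\mathbb E\hat p=p$ and $0\le\hat p\le\frac{b+v}{b(v+1)}$.

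(i) Let $c$ be the given bound. We may assume $c>8\eta$. Take $v+1=\lfloor c/(2\eta)\rfloor$ and $b=v$. For each flip, call the estimator on $x$ and declare heads with probability $WV(Y)/(cV(x))$. Then

$$p=\frac{\int V(y)H(x,dy)}{cV(x)}\le\frac1{2(v+1)}.$$

Return the point $Y^*$ that accompanied the first head, with weight $c\hat pV(x)/V(Y^*)$. If there was no head, then $\hat p=0$ and we return weight zero. Given the flips, the law of $Y^*$ is proportional to $V(y)H(x,dy)$, so this is an estimator of $H$. Finally, $c\hat p\le2c/(v+1)\le8\eta$.

(ii) Let $c$ be the given bound and put $c'=c+2\eta$. Declare heads with probability $\frac12(1+(W-2\eta)/c')$, so that $p\le\frac12-\eta/(2c')$. Take $v=1$ and $b=\lceil c'/\eta\rceil$. Then $\eta-c'(2\hat p-1)$ is bounded and nonnegative, with mean $3\eta-t\le4\eta$. By (i), we can generate $Z\in[0,32\eta]$ with the same mean. Return $3\eta-Z$.

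(iii) Choose rationals $t',\eta'$ with $|t-t'|<\eta'\le t'/32$. Apply (ii) to $t-t'$ and add $t'$ to the output. □

The next lemma collects the random Neumann series (Forsythe and Leibler, 1950) and a branching representation of the kind used for nonlinear equations by Le Jan and Sznitman (1997).

**Lemma 2.** *(i) If $H$ has order one and an estimator with bound $1/2$, then $(I-H)^{-1}$ has an estimator with bound $2$.*

*(ii) If $H$ has order one, a positive estimator with bound $c$, and $\|H^m\|\le1/16$, then $(I-H)^{-1}$ has a positive estimator with bound $2(1+c+\dots+c^{m-1})$.*

*(iii) Let $C\ge1$ and $0<\varepsilon\le1/(2k^2C)$. Suppose that the measure $H_0$ has an estimator with bound $\varepsilon/2$, and that the kernels $H_j$ of order $j$, $2\le j\le k$, have estimators with bound $C$. Then*

$$h=H_0+\sum_{j=2}^kH_j(h)$$

*has exactly one solution with $\|h\|\le\varepsilon$. This solution has an estimator with bound $\varepsilon$, which is positive if the given ones are.*

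*Proof.* (i) Choose $n\ge0$ with probability $2^{-n-1}$, estimate $H^n$, and multiply the weight by $2^{n+1}$. This preserves positivity.

(ii) By Lemma 1, $H^m$ has a positive estimator with bound $1/2$. Apply (i) and the identity $(I-H)^{-1}=(I+H+\dots+H^{m-1})(I-H^m)^{-1}$.

(iii) The right-hand side maps the ball of radius $\varepsilon$ into itself with Lipschitz constant at most $k^2C\varepsilon\le1/2$. This gives existence and uniqueness.

Define a recursive procedure as follows. Choose each $j\in\{2,\dots,k\}$ with probability $\pi_j=1/(2k^2)$, and $j=0$ with the remaining probability $\pi_0\ge1/2$. Make $j$ recursive calls, feed their points to the estimator of $H_j$, multiply all weights, and divide by $\pi_j$.

The calls form a Galton–Watson tree with mean offspring at most $1/2$, so the procedure halts. By induction on the tree, $|W|V(Y)\le\varepsilon$, because $\varepsilon/(2\pi_0)\le\varepsilon$ and $C\varepsilon^j/\pi_j\le\varepsilon$. The measure $f\mapsto\mathbb E\{Wf(Y)\}$ therefore lies in the ball. It solves the equation because the recursive calls are independent. □

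**Inverting the linearized equation.** Assume (C), and let $\mu$ be nondegenerate. Fix one coupler from (C), and call it the *coarse* coupler. The operator $L$ may have eigenvalues outside the unit disk, so the series $\sum L^n$ is of no use. The coarse coupler confines this difficulty to a finite matrix.

**Lemma 3.** *There are $\eta_0>0$ and $C_1<\infty$ with the following property. If a measure $a$ has a positive estimator and $\|a-\mu\|\le\eta_0$, then there are a kernel $\Gamma$ of order one and measures $\gamma_l$, all having estimators with bound $C_1$, such that*

$$h=\big(h-h\,DK(a)\big)\Gamma+\sum_lh(\psi_l)\gamma_l\qquad\text{for all }h\in\mathcal M.\tag{4}$$

*Proof.* Here $q_j,\nu_j,R$ refer to the coarse coupler. Take $\eta_0\le1$. By Lemma 1, $a$ has a positive estimator with a bound independent of $a$. If $\eta_0$ is small, then $\|DR(a)^m\|<1/16$ by continuity. Thus

$$N_a=(I-DR(a))^{-1}\qquad\text{and}\qquad f_j^a=Dq_j(a)$$

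have estimators with bounds independent of $a$. Let $\varphi^a$ be the row vector of functions $(f_1^a,\dots,f_J^a,\psi)$.

Given $h$, put $u=h-h\,DK(a)$ and $t_j=h(f_j^a)$. Since $h\,DK(a)=h\,DR(a)+\sum_jt_j\nu_j$, we have

$$h=\Big(u+\sum_jt_j\nu_j\Big)N_a.\tag{5}$$

Integrating $\varphi^a$ against both sides gives

$$tM_a=(uN_a)(\varphi^a)-(0,h(\psi)),$$

where the $j$th row of the matrix $M_a$ is $(e_j,0)-(\nu_jN_a)(\varphi^a)$, and $e_j$ is the $j$th unit vector.

The matrix $M_\mu$ has rank $J$. Indeed, if $tM_\mu=0$, then $h=\sum_jt_j\nu_jN_\mu$ satisfies $h(\varphi^\mu)=(t,0)$. Hence $hL=h$ and $h(\psi)=0$. Nondegeneracy gives $h=0$, and so $t=0$.

Since $M_a$ is continuous in $a$, we can choose a rational matrix $B$ and decrease $\eta_0$ so that all entries of $E_a=I-M_aB$ are less than $1/(64J)$ in absolute value. These entries have estimators, so by Lemma 1(ii) they have estimators with bound $1/(2J)$. Thus $E_a$, as a kernel on $\{1,\dots,J\}$ with $V=1$, has an estimator with bound $1/2$. By Lemma 2(i), the entries of $(I-E_a)^{-1}$ have estimators with bound $2$. Now

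$$t=\big[(uN_a)(\varphi^a)-(0,h(\psi))\big]B(I-E_a)^{-1}.$$

Substituting this into (5) gives (4). The resulting $\Gamma$ and $\gamma_l$ are fixed finite sums of compositions of objects whose bounds do not depend on $a$. □

**The algorithm.** Let $\eta>0$ be small, and take from (C) a *fine* coupler with $\|R(\mu)\|<\eta$. Until the end of the proof of Theorem 1, $q_j,\nu_j,R$ refer to this coupler. Put

$$p_j=q_j(\mu),\qquad\bar a=\sum_jp_j\nu_j,\qquad r=R(\mu),$$

so that $\mu=\bar a+r$. The program does not know the $p_j$. It holds rationals $a_j\ge0$ with $\sum_j|a_j-p_j|\,\|\nu_j\|<\eta$. Put

$$a=\sum_ja_j\nu_j,\qquad h=\mu-a,\qquad F=K(a)-a.$$

Then $\|h\|<2\eta$, and we require $2\eta\le\eta_0$. Expanding $\mu=K(\mu)$ around $a$ and applying (4), we obtain

$$h=\Big[F\Gamma+\sum_lh(\psi_l)\gamma_l\Big]+\sum_{j=2}^kD_jK(a)(h)\,\Gamma.\tag{6}$$

The numbers $h(\psi_l)=\mu(\psi_l)-a(\psi_l)$ can be estimated without access to $h$. Expanding $r=R(\bar a+r)$ around $\bar a$, we also obtain

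$$r=R(\bar a)\bar N+\sum_{j=2}^kD_jR(\bar a)(r)\,\bar N,\qquad\bar N=(I-DR(\bar a))^{-1}.\tag{7}$$

Equation (6) has signed terms, and it is used only to estimate the finitely many numbers $p_j$. Every term of (7) is positive. The generator can be summarized as follows.

> **Simulation of $\mu$**
>
> *To estimate $h$:* run the procedure of Lemma 2(iii) on (6).
>
> *To estimate $p_j$:* feed $k$ independent estimates of $a+h$ to the estimator of $q_j$. Make the result nonnegative by Lemma 1(iii).
>
> *To estimate $\bar a$:* combine the estimators of the $p_j$ and $\nu_j$, and apply Lemma 1(i).
>
> *To estimate $r$:* run the procedure of Lemma 2(iii) on (7).
>
> *Main loop:* let $c$ be the bound of the resulting estimator of $\bar a+r$. Draw an estimate $(W,Y)$ and a uniform $[0,1]$ variate $U^*$, and repeat until $cU^*<W$. Return $Y$.

**Theorem 1.** *Assume (3) and (C), and let $\mu$ be nondegenerate. For $\eta$ small enough and a suitable choice of its finitely many rational constants, the algorithm returns a random variable with law exactly $\mu$. Its running time $T$ satisfies $\mathbb Ee^{\lambda T}<\infty$ for some $\lambda>0$.*

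*Proof.* We prove correctness here and bound the time afterwards. The constants in $O(\cdot)$ may depend on $K,\mu,V,\psi,m$ and the coarse coupler. They do not depend on $\eta$ or on the fine coupler.

By Lemma 1, $a$ has a positive estimator with bound $O(1)$. Write

$$F=\sum_jF_j\nu_j+R(a),\qquad F_j=q_j(a)-a_j.$$

By (3),

$$\sum_jq_j(x)\|\nu_j\|+\int V(y)R(x,dy)\le c_0V(x).$$

Also $\int V\,d|a^{\otimes k}-\mu^{\otimes k}|=O(\eta)$. Comparing $q_j(a)$ with $p_j$ and $R(a)$ with $R(\mu)$, we get

$$\sum_j|F_j|\,\|\nu_j\|+\|R(a)\|=O(\eta),$$

however many labels there are. Choose rationals $\eta_j>|F_j|$ with $\sum_j\eta_j\|\nu_j\|=O(\eta)$. Lemma 1 gives estimators of $F_j$, $\nu_j$ and $R(a)$ with bounds at most $32\eta_j$, $16\|\nu_j\|$ and $O(\eta)$, respectively. So $F$ has an estimator with bound $O(\eta)$. By Lemma 1(ii), so does each $h(\psi_l)$.

By Lemma 3, the bracket in (6) now has an estimator with bound $O(\eta)$, and the other kernels in (6) have estimators with bound $O(1)$. For small $\eta$, Lemma 2(iii) applies with $\varepsilon\ge2\eta$ of order $\eta$. Since $\|h\|<\varepsilon$, the solution that it estimates is $h$.

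It follows that $\mu=a+h$ has an estimator, and so does each $p_j=q_j(\mu)$. Terms with $p_j=0$ are left out of $\bar a$. The others have positive estimators by Lemma 1(iii). Since $\|\bar a\|\le\|\mu\|$, Lemma 1(i) gives a positive estimator of $\bar a$ with bound $O(1)$.

From $0\le\bar a\le\mu$, we get $\|DR(\bar a)^m\|\le\theta<1/16$ and $\|R(\bar a)\|<\eta$. By Lemmas 2(ii) and 1(i), the first term of (7) has a positive estimator with bound $O(\eta)$. The other kernels in (7) have positive estimators with bound $O(1)$. As $\|r\|<\eta$, Lemma 2(iii) gives a positive estimator of $r$ when $\eta$ is small.

We now have a positive estimator of $\mu=\bar a+r$, with some bound $c$. Since $V\ge1$, we have $0\le W\le c$. One round of the main loop accepts a point of $A$ with probability $\mathbb E\{W\mathbb 1_A(Y)\}/c=\mu(A)/c$. The number of rounds is therefore geometric, and the output has law $\mu$. □

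**Analysis of running time.** Call a procedure *fast* if its running time has an exponential moment that is bounded uniformly in its input.

Suppose that a procedure makes $N$ calls to members of a finite list of fast procedures, with bounded additional work per call, and that $N$ has an exponential tail uniformly in the input. Let $\tau_i$ be the duration of call $i$, with $\tau_i=0$ for $i>N$. There are $\lambda>0$ and $M\ge1$ such that $\mathbb E\{e^{\lambda\tau_i}\mid\text{past}\}\le M$. For $0<\delta\le\lambda/2$, the inequalities of Cauchy–Schwarz and Jensen give

$$\mathbb E\exp\Big(\delta\sum_{i\le N}\tau_i\Big)\le\sum_n\mathbb P\{N=n\}^{1/2}\Big(\mathbb E\exp\Big(2\delta\sum_{i\le n}\tau_i\Big)\Big)^{1/2}\le\sum_n\mathbb P\{N=n\}^{1/2}M^{n\delta/\lambda}.$$

This is uniformly bounded for small $\delta$, so the procedure is fast. No independence between $N$ and the $\tau_i$ is needed.

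Every construction above is of this kind.

* For sums and compositions, $N$ is bounded.
* In Lemma 2(i) and in the main loop, $N$ is geometric.
* In Lemma 1, $N$ is the hitting time of $-b$ by a walk with bounded steps and drift at most $-1/2$ or $-\eta/c'$. Hoeffding's inequality gives a uniform exponential tail.
* In Lemma 2(iii), the tree can be drawn first, after which each node makes one call to the estimator of some $H_j$. Its size is distributed as the hitting time of $-1$ by a walk with bounded steps and drift at most $-1/2$.

The algorithm is obtained from unit-time operations by finitely many of these constructions. It is therefore fast, which completes the proof of Theorem 1.

**The degenerate case.** In this part there are no side conditions, so $\psi=1$. A lower bound must exclude programs that happen to know $\mu$ by other means. We do so by asking the generator to follow small changes in the equation.

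Fix a coarse coupler, and enlarge $c_0$ so that $V\le c_0$ on the supports of its $\nu_j$. Let $\tilde K$ be any probability kernel of order $k$ that satisfies (3). Under *contamination at level $t$*, each call to a coupler on input $x$ is answered, independently with probability $t$, by a point drawn from $\tilde K(x,\cdot)$. The program is told neither $t$ nor $\tilde K$. Its couplers have become couplers for $K_t=(1-t)K+t\tilde K$.

A generator for $\mu$ that accesses the equation only through couplers is *robust* if there is $t_0>0$ such that the following holds for every $\tilde K$. For $t\le t_0$, it halts almost surely and its output law $\mu_t$ satisfies $\mu_t=K_t(\mu_t)$. Moreover, $\|\mu_t-\mu\|\to0$ as $t\to0$.

**Theorem 2.** *Assume (3) and (C), and let $\psi=1$.*

*(i) If $\mu$ is nondegenerate, and the couplers in (C) can be chosen with all $q_j(\mu)>0$, then the generator of Theorem 1 can be chosen robust.*

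*(ii) If $\mu$ is degenerate, then every robust generator has $\mathbb E\sqrt N=\infty$, where $N$ is its number of coupler calls without contamination.*

*Proof.* The operator $I-L$ differs from the invertible operator $I-DR(\mu)$ by an operator of finite rank, so it is Fredholm of index zero. Both summands of $\mathcal M=\mathcal M_0\oplus\mathbb R\mu$ are invariant, so its restriction to $\mathcal M_0$ is also Fredholm of index zero.

(i) The restriction is injective, hence invertible. For small $t$, uniformly in $\tilde K$, the map

$$h\mapsto\Big[\sum_{j\ge2}D_jK(\mu)(h)+t(\tilde K-K)(\mu+h)\Big](I-L)^{-1}$$

is a contraction of a ball of radius $O(t)$ in $\mathcal M_0$. So $K_t$ has a fixed point $\mu_t$ of total mass one, possibly signed, with $\|\mu_t-\mu\|=O(t)$.

Contamination replaces $q_j$ by $(1-t)q_j$ and $R$ by $(1-t)R+t\tilde K$. These are changes of norm $O(t)$, and (3) still holds. Keep $a$, $B$ and all other constants of the program fixed.

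The correctness of the estimators rests on the algebraic identities (4), (6), (7), and on finitely many inequalities. These are the size hypotheses in each use of Lemmas 1 and 2(ii), and the requirements that $h$ and $r$ lie in the balls of Lemma 2(iii). Choose the constants so that all of them are strict at $t=0$. The quantities involved are continuous in the couplers and in the fixed point, so the inequalities persist for $t\le t_0$, uniformly in $\tilde K$. No label was left out of $\bar a$, and the positivity of $\mu$ served only to verify these inequalities.

The same program therefore contains a positive estimator of $\mu_t$. Thus $\mu_t$ is a probability measure, and it is the law of the output.

(ii) Now $I-L$ has closed proper range in $\mathcal M_0$. Take a nonzero bounded linear functional $\ell$ on $\mathcal M_0$ that vanishes on this range, and extend it by $\ell(\mu)=0$. Then $\ell(hL)=\ell(h)$ for all $h\in\mathcal M$.

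We use the coarse coupler and the notation of Lemma 3. If $\ell(\nu_j)=0$ for all $j$, then $\ell(h)=\ell(h\,DR(\mu)^n)\to0$ for every $h$, which is impossible. So some $\nu=\nu_j$ has $\ell(\nu)\ne0$. Contaminate with $\tilde K(x,\cdot)=\nu$, and put $h=\mu_t-\mu$. Then

$$h-hL=t(\nu-\mu)+O(\|h\|^2+t\|h\|).$$

Applying $\ell$ and using $\|h\|\to0$, we find that $\|h\|\ge c\sqrt t$ for some $c>0$ and all small $t$.

Since $0\le f_j^\mu\le k$, identity (5) with $a=\mu$ gives

$$\|h\|=O\big(|h|(S)+t+\|h\|^2\big).$$

The last two terms are $o(\|h\|)$, so $|h|(S)\ge c'\sqrt t$ for some $c'>0$.

The contaminated and uncontaminated runs can be coupled so that they agree until the first contaminated call. Hence

$$c'\sqrt t\le|h|(S)\le2\,\mathbb E\{1-(1-t)^N\}\le2\,\mathbb E\min(1,tN).$$

The variable $\min(1,tN)/\sqrt t$ is at most $\sqrt N$ and tends to zero with $t$. If $\mathbb E\sqrt N$ were finite, dominated convergence would give a contradiction. □

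## 3. Checking the conditions

**Defining the couplers.** Let $U$ be uniform on $(0,1)^{d'}$. Let $\Omega\subset\mathbb R^{dk}\times(0,1)^{d'}$ be an open set on which $g$ is, or extends to, a continuously differentiable function with $\partial g/\partial u$ of rank $d$. Put

$$\sigma(x)=\mathbb P\{(x,U)\notin\Omega\}.$$

By Fatou's lemma, $\sigma$ is upper semicontinuous.

**Lemma 4.** *There are couplers with remainders $R_n$, and continuous functions $\tau_n\le3$ decreasing pointwise to $\sigma$, such that $R_n(x,S)\le\tau_n(x)$ for all $x\in S^k$. Each coupler uses a finite rational table and at most one evaluation of $g$ and of $\partial g/\partial u$ per call. Its $\nu_j$ are finite rational mixtures of uniform laws on rational boxes.*

*Proof.* Let $\tau>\sigma$ be continuous. We first construct a coupler with $R(x,S)\le\tau(x)$ near a given $x_0\in S^k$. Choose $\delta\in(0,1)$ with $\sigma(x_0)+2\delta<\tau(x_0)$.

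Near any $(x_0,u)\in\Omega$, some $d\times d$ minor of $\partial g/\partial u$ is nonzero. Let $u''$ list the coordinates of $u$ outside this minor, and put $\Phi(x,u)=(g(x,u),u'')$. The map $(x,u)\mapsto(x,\Phi(x,u))$ is a local diffeomorphism, and its Jacobian $\Delta$ is the absolute value of the minor.

Cover a large compact subset of $\{u:(x_0,u)\in\Omega\}$ by a fine grid. This gives finitely many disjoint open rational boxes $O_j$ of total volume greater than $1-\sigma(x_0)-\delta$, maps $\Phi_j$ as above, rationals $c_j>0$, and a neighborhood $Q$ of $x_0$, such that $Q\times O_j\subset\Omega$, the map $\Phi_j(x,\cdot)$ is injective on $O_j$ for $x\in Q$, and

$$1-\delta<c_j\Delta_j<1\quad\text{on }Q\times O_j.$$

Inside the open set $\Phi_j(x_0,O_j)$, choose a finite union $G_j$ of closed rational boxes with $c_j\operatorname{vol}(G_j)>(1-\delta)\operatorname{vol}(O_j)$. Since $G_j$ is compact and local diffeomorphisms are open maps, we can shrink $Q$ to an open rational box on which $G_j\subset\Phi_j(x,O_j)$ for all $j$. We also arrange that $\tau>\sigma(x_0)+2\delta$ on $Q\cap S^k$.

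On input $x\in Q$, draw $U$ and a uniform $[0,1]$ variate $U^*$. Return the label $j$ if

$$U\in O_j,\qquad\Phi_j(x,U)\in G_j,\qquad U^*\le c_j\Delta_j(x,U).$$

If there is no such $j$, return the point $g(x,U)$. By a change of variables, label $j$ has probability $c_j\operatorname{vol}(G_j)$, and given this label, $\Phi_j(x,U)$ is uniform on $G_j$. So we take for $\nu_j$ the law of the first $d$ coordinates of a uniform point of $G_j$. The remainder has mass at most $\sigma(x_0)+2\delta<\tau(x)$.

A compact subset of $S^k$ is covered by finitely many boxes $Q$, each with its own labels. Use the first box that contains $x$, and return $g(x,U)$ if there is none. Apply this to $\{x\in S^k:|x|\le n\}$ and to

$$\tau'_n(x)=\frac1n+\sup_z\big(\sigma(z)-n|x-z|\big).$$

These functions are continuous and decrease to $\sigma$. Then $\tau_n(x)=\tau_n'(x)+\min\{1,(|x|-n+1)_+\}$ has the required properties. □

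From now on, a *fast generator* is a generator as in Theorem 1 whose only operations are arithmetic, comparisons, uniform draws, and evaluations of $V$, $\psi$, $g$ and the first derivatives of $g$.

Let $\mathbf X=(X_1,\dots,X_k)$ have law $\mu^{\otimes k}$, and let $\mathbf X^{i,x}$ be $\mathbf X$ with its $i$th entry replaced by $x$. Call $\mu$ *linearly stable* if the restriction $L_0$ of $L$ to $\mathcal M_0$ has spectral radius less than one.

**Theorem 3.** *Assume (3).*

*(i) If $\mathbb E\sigma(\mathbf X)=0$ and $\mu$ is linearly stable, then $\mu$ has a fast generator.*

*(ii) Suppose that $\mathbb E\sigma(\mathbf X^{i,x})=0$ for all $i$ and all $x\in S$, and that $LV\le\theta V$ outside a compact set for some $\theta<1$. Then (C) holds. In particular, $\mu$ has a fast generator if it is nondegenerate.*

*(iii) Let $\varrho$ be a complete metric that induces the topology of $S$, with $\varrho(\cdot,x_0)$ bounded by a multiple of $V$ for some $x_0\in S$. If*

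$$\sum_{i=1}^k\mathbb E\,\varrho\big(g(\mathbf X^{i,x},U),g(\mathbf X^{i,x'},U)\big)<\varrho(x,x')\quad\text{for all }x\ne x',\tag{8}$$

*then $\mu$ is nondegenerate with $\psi=1$.*

*Proof.* Take the couplers of Lemma 4. In cases (i) and (ii), dominated convergence gives

$$\|R_n(\mu)\|\le c_0\mathbb E\{V(\mathbf X)\tau_n(\mathbf X)\}\to0.$$

(i) Stability implies nondegeneracy. Since $0\le DR_n(\mu)\le L$, we have $DR_n(\mu)^m\le L^{m-1}DR_n(\mu)$. Moreover,

$$\delta_xL^{m-1}=k^{m-1}\mu+(\delta_x-\mu)L_0^{m-1},\qquad\mu\,DR_n(\mu)=kR_n(\mu).$$

Thus

$$\|DR_n(\mu)^m\|\le k^m\|R_n(\mu)\|+(1+\|\mu\|)\,\|L\|\,\|L_0^{m-1}\|.$$

Choosing first $m$ and then $n$ large proves (C), and Theorem 1 applies.

(ii) We have

$$\int V(y)\,DR_n(\mu)(x,dy)\le c_0\sum_i\mathbb E\{V(\mathbf X^{i,x})\tau_n(\mathbf X^{i,x})\}.$$

The right-hand side is continuous in $x$ and decreases to zero. By Dini's theorem, it does so uniformly on the given compact set. Outside that set, the left-hand side is at most $LV(x)\le\theta V(x)$. So (C) holds with $m=1$.

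(iii) Suppose that $hL=h$ with $0\ne h\in\mathcal M_0$. After scaling, $h$ is the difference of two probability measures. Let $(\xi,\xi')$ be a coupling of them that minimizes $\mathbb E\varrho(\xi,\xi')$. By Kantorovich duality, this minimum equals the supremum of $h(f)$ over $1$-Lipschitz functions $f$. For every such $f$, however, $h(f)=(hL)(f)$ is at most the mean of the left-hand side of (8) at $(\xi,\xi')$. That mean is strictly less than $\mathbb E\varrho(\xi,\xi')$, a contradiction. □

**Affine equations.** Let $S=\mathbb R^d$ and $k\ge2$, and let

$$g(x,u)=\sum_{i=1}^kA_i(u)x_i+b(u),$$

where the $A_i(u)$ are $d\times d$ matrices, measured in the Euclidean operator norm.

**Theorem 4.** *Suppose that $A_1,\dots,A_k,b$ are bounded, and that on an open set of full measure they are continuously differentiable and every $A_i$ is invertible. Suppose that $\rho=\sum_i\mathbb E\|A_i(U)\|^s<1$ for some integer $s\ge1$. Let $\mu$ be a solution with finite $s$th moment such that, for almost every $u$, the matrix $\partial g/\partial u$ has rank $d$ at some $x\in(\operatorname{supp}\mu)^k$. Then $\mu$ has a fast generator, given its moments of order less than $s$.*

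*Proof.* We first show that $\mathbb E\sigma(\mathbf X)=0$. Full rank is an open condition in $x$, so $\mathbb E\sigma(\mathbf X)<1$. By Lemma 4, $\mu$ dominates a positive multiple of some $\nu_j$, so its singular part has mass $\alpha<1$. The law of $g(\mathbf X,U)$ is absolutely continuous as soon as one input is drawn from the absolutely continuous part of $\mu$. Hence $\alpha\le\alpha^k$, and so $\alpha=0$. For almost every $u$, some $d\times d$ minor of $\partial g/\partial u$ is a nonzero polynomial in $x$. It is therefore nonzero at $\mathbf X$ almost surely.

Now substitute the equation into itself once. The new equation has $k^2$ inputs and bounded coefficients, and $\mu$ solves it. We apply Theorem 3(ii) to it with $V(x)=(1+|x|)^s$, for which (3) is clear.

Fix the value of one input $v$ at $x$. The root has a child $i$ whose inputs are all untouched. The derivative of the output in the uniform vector of that child is the invertible matrix $A_i$ times a matrix that almost surely has rank $d$. This verifies the first hypothesis of Theorem 3(ii).

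The output has the form $A_vx+Z_v$, where $\sum_v\mathbb E\|A_v\|^s\le\rho^2$ and $\mathbb E|Z_v|^s<\infty$. By dominated convergence, the linearization $L$ of the new equation satisfies

$$\limsup_{|x|\to\infty}\frac{LV(x)}{V(x)}\le\rho^2<1.$$

So (C) holds.

Let $\psi$ list the monomials of degree less than $s$, and suppose that $hL=h$ and $h(\psi)=0$. By Taylor's formula, the Fourier transform of $h$ satisfies $\kappa=\sup_{\xi\ne0}|\hat h(\xi)|/|\xi|^s<\infty$. Since

$$\hat h(\xi)=\sum_v\mathbb E\{\hat h(A_v^{\mathsf T}\xi)\,e^{i\xi\cdot Z_v}\},$$

we get $\kappa\le\rho^2\kappa$. Hence $h=0$, and $\mu$ is nondegenerate. □

**Remark.** For $d=1$, the rank condition holds whenever $\mu$ is not a point mass and the derivative of $(A_1,\dots,A_k,b)$ is nonzero almost everywhere.

**Corollary.** *Each of the following laws has a fast generator.*

*(a) The Quicksort law (2). Its generator has rational constants and uses only uniform variates, arithmetic, comparisons and logarithms.*

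*(b) Any complex solution, with finite variance and known nonzero mean, of $X\stackrel{\mathcal L}{=}\sum_{i=1}^kS_i^\lambda X_i$. Here $k\ge3$, the $S_i$ are the spacings of $k-1$ uniforms, $1/2<\operatorname{Re}\lambda<1$, and $\operatorname{Im}\lambda\ne0$. This equation governs the space requirement of $k$-ary search trees for $k\ge27$ (Fill and Kapur, 2004).*

*(c) The solution on $[1,\infty)$ with finite variance of $X\stackrel{\mathcal L}{=}1+\max\{UX_1,(1-U)X_2\}$. This is the limit law of the cost of Quickselect at its worst rank (Grübel and Rösler, 1996; Devroye, 2001b).*

*(d) The solution in the upper half-plane of the equation of Abou-Chacra, Anderson and Thouless (1973),*

$$X\stackrel{\mathcal L}{=}\frac{-1}{z-\omega+X_1+\dots+X_k},$$

*where $\omega$ is uniform on $[-w,w]$, for any $w>0$ and any $z$ with $\operatorname{Im}z>0$.*

*Proof.* (a) Apply Theorem 4 and the remark with $s=2$ and $\rho=2/3$. The only moment needed is the mean, which is zero.

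(b) Take $d=s=2$. Then $\rho=\sum_i\mathbb ES_i^{2\operatorname{Re}\lambda}<1$. Set all inputs equal to a nonzero point $x$ of the support. After eliminating $S_k$, the derivatives in $S_1$ and $S_2$ are $\lambda x(S_i^{\lambda-1}-S_k^{\lambda-1})$, $i=1,2$. Their real determinant is analytic on the open simplex. To see that it is not identically zero, let $S_1,S_2\to0$, with $S_k$ bounded below and the arguments of $S_1^{\lambda-1}$ and $S_2^{\lambda-1}$ differing by $\pi/2$. The determinant is thus nonzero almost everywhere, and Theorem 4 applies.

(c) Take $S=[1,\infty)$ and $V(x)=x^2$, so that (3) holds with $c_0=4$. Unless $ux_1=(1-u)x_2$, the derivative in $u$ is $x_1$ or $-x_2$. Hence $\sigma=0$. Also $LV(x)/V(x)\to2/3$ as $x\to\infty$.

Changing the first input from $x$ to $x'$ changes the output by at most $U|x-x'|$, and leaves it unchanged when $U$ is small enough. By symmetry, each term of (8) is less than $|x-x'|/2$ for the usual metric. Apply Theorem 3(ii) and (iii).

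(d) Put $\zeta=\operatorname{Im}z$ and

$$S=\big\{x\in\mathbb C:\ |x|\le1/\zeta,\ \operatorname{Im}x\ge\zeta(|z|+w+k/\zeta)^{-2}\big\}.$$

This set is invariant under the recursion and carries the solution. It is compact, and convex for the hyperbolic metric $\varrho$. Let $\delta$ be its hyperbolic diameter. Take $V=1$, and consider the $n$-fold iterate of the equation, with $n\ge2$.

Let $Y$ be the value at the root and $Y_1$ the value at its first child. The derivatives of $Y$ in the variables $\omega$ of these two nodes are $-Y^2$ and $-Y^2Y_1^2$. They are linearly independent over $\mathbb R$ unless $\operatorname{Re}Y_1=0$, an event of probability zero for any inputs. So $\sigma=0$, and Theorem 3(ii) gives (C).

At a node whose children have values $y_1,\dots,y_k$, the derivative in $y_i$ has hyperbolic norm

$$\beta_i=\frac{\operatorname{Im}y_i}{\zeta+\sum_j\operatorname{Im}y_j},\qquad\text{and}\qquad\sum_i\beta_i\le\vartheta=\frac k{k+\zeta^2}<1.$$

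The norm $\beta_v$ of the derivative of $Y$ in a leaf $v$ is the product of these factors along the path to $v$. Thus $\sum_v\beta_v\le\vartheta^n$ in every configuration.

Changing the value at $v$ within $S$ moves its ancestor at height $j$ by at most $\vartheta^j\delta$. Since $\ln\beta_i$ is $1$-Lipschitz in $y_i$ for $\varrho$, this changes $\beta_v$ by a factor of at most $e^{\delta/(1-\vartheta)}$. Integrating along the geodesic from $x$ to $x'$, we bound the left-hand side of (8) by $e^{\delta/(1-\vartheta)}\vartheta^n\varrho(x,x')$. So (8) holds for large $n$, and Theorem 3 applies. □

**Comparison with other methods.** The Quicksort generator of Devroye, Fill and Neininger (2000) decides its rejection test by computing ever better approximations of the density. Stage $n$ has an error bound of order $n^{-1/6}$, which gives almost sure termination but no finite bound on the expected time. Our generator uses one approximation, of fixed accuracy, and never refines it.

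A multigamma coupler that fails with probability $\delta$, applied recursively on the tree, takes finite expected time only if $k\delta<1$. Our condition (C) lets the label probabilities depend on the inputs, and it holds for every solution when $S$ is compact and $\sigma=0$. In that case Theorem 1 reaches all nondegenerate solutions, including unstable ones.

Bernoulli factories entered stationary simulation with Asmussen, Glynn and Thorisson (1992). The closest use of recentering that we know is in the preprint *Perfect marginal sampling throughout strict tree uniqueness* (2026). It expands contractive analytic recursions for real messages around approximate values, and estimates the scaled errors recursively. Here the unknown is a measure, and contraction is not assumed. This is what calls for the inverse in Lemma 3 and for the second, positive recursion (7). Devices related to those in Lemma 1 appear in *Exact local sampling from coupling independence* (2026), where a factory returns the data attached to a head, and in *The dimension-free query complexity of exact Gaussian tilting* (2026), where the stopping rule is based on counts.

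**Remark.** The couplers, the weights $a_j$, the matrix $B$ and the bounds passed to Lemma 1 are chosen once for each equation. We have proved that suitable rational choices exist. We have not computed them or bounded their size, even for Quicksort. For the Dickman distribution, which Theorem 3 also covers, the algorithm of Devroye and Fawzi (2010) is far simpler.
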